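\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Nested Remote Stochastic Gradient Method:\\ Dimension-Free Acceleration for Convex Functions\\ with Decaying Hessian Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present the nested remote stochastic gradient (NRSG) method, in which each momentum loop obtains its gradients from an inner momentum loop. It carries spectrum-dependent acceleration from quadratics to smooth convex functions, for unbiased gradient noise that obeys a curvature-weighted growth condition.

Suppose that $f$ is convex and $C^2$ on $\R^d$, that its Hessian eigenvalues satisfy $\sum_i\lambda_i^p\le\Lambda^p$ at every point, and that a minimizer lies within distance $R$ of the start. For $1/2<p\le1$, NRSG reaches expected error $O_p(\Lambda R^2T^{-1/p})$ from $T$ exact function values, in every dimension. When $d\ge2T$, no algorithm is better by more than a factor depending on $p$. For $p=1/2$ the error is $\Lambda R^2T^{-2+o(1)}$, and this exponent is also optimal. The eigenvectors may change from point to point, and the Hessian need not be Lipschitz.

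If $\lambda I\preceq\nabla^2f\preceq M$ and coordinates are sampled according to the diagonal of $M^{1/2}$, NRSG halves the expected error with $\tr(M^{1/2})/\sqrt\lambda$ partial derivatives, up to a factor subpolynomial in the condition number. This can be $d^{1/2-o(1)}$ times smaller than the bound $\sum_i\sqrt{M_{ii}/\lambda}$ of accelerated coordinate descent. The results are theoretical, and the constants are large.
\end{abstract}

\section{Introduction and related work}

Momentum speeds up first-order methods in flat directions, but it also amplifies gradient noise. Chen et al.\ \cite{chen} proposed the remote stochastic gradient (RSG) method, which observes the gradient ahead of the current point in order to balance these effects at different curvatures. RSG is equivalent to ASGD \cite{jain,kidambi} and to QHM \cite{qhm}. Its benefit is explained in \cite{chen} by diagonalizing a local quadratic model, while the convergence theorems there for general objectives give no accelerated order. This leaves a basic question: does the gain from treating each curvature separately survive when the objective is not quadratic? Earlier work falls into two categories.

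The first category exploits the whole spectrum, mainly on quadratics. Yarotsky \cite{corner}, building on \cite{memory}, shows that long memory can multiply the convergence exponent of SGD by up to two on least squares with power-law spectra. The closest work to ours is by Yue et al.\ \cite{yue}, who measure zeroth-order complexity by $\sup_x\tr(\nabla^2f(x)^p)$. For a $\lambda$-strongly convex quadratic with Hessian $H$, they state the complexity $\tilde O(\tr(H^{1/2})/\sqrt\lambda)$. For general convex functions, their accelerated bound needs a Lipschitz Hessian and contains a term proportional to the dimension $d$.

The second category covers non-quadratic objectives through coarser parameters. The accelerated random method of Nesterov and Spokoiny \cite{ns} uses $d$ times as many queries as Nesterov's method uses gradients. If $\lambda I\preceq\nabla^2f\preceq M$, accelerated coordinate descent halves the error in $O(\sqrt{d\tr M/\lambda})$ steps \cite{ls}, or in $O(\sum_i\sqrt{M_{ii}/\lambda})$ steps with suitable sampling \cite{aqry,nstich}. Under the strong growth condition, the accelerated bound is multiplied by the total noise-to-signal ratio \cite{vaswani,agnes}. The two-parameter rate of \cite{jain} was recently extended to generalized linear prediction \cite{cdf}. The dimension-free zeroth-order guarantees that we know for non-quadratic objectives, such as \cite{mezo}, depend on the trace of the Hessian and are not accelerated.

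We answer the question positively by nesting RSG inside itself. The contributions are the following.

$\bullet$ We give a dynamic system analysis that needs no eigenbasis. One RSG loop turns noisy gradients observed at one distance into less noisy gradients observed at a larger distance (Theorem 1). Iterating gives a dimension-free bound for smooth convex functions under a curvature-weighted noise condition (Theorem 2).

$\bullet$ For convex functions with $\tr(\nabla^2f(x)^p)\le\Lambda^p$ at every point, we determine the minimax rate of optimization from exact function values in high dimension. It is $\Theta_p(\Lambda R^2T^{-1/p})$ for $1/2<p\le1$ and $\Lambda R^2T^{-2+o(1)}$ for $p=1/2$ (Theorem 3). The lower bound holds for all randomized algorithms.

$\bullet$ For strongly convex functions with $\nabla^2f\preceq M$, we replace $\sum_i\sqrt{M_{ii}}$ by $\tr(M^{1/2})$ in the complexity of coordinate descent, up to a subpolynomial factor and given the diagonal of $M^{1/2}$ (Theorem 4).

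Several ingredients have precedents. Inexact proximal steps underlie \cite{catalyst,frostig}, stochastic estimators of the gradient of the Moreau envelope are built in \cite{asi}, and recursion over regularization scales is used for linear systems in \cite{ds}. The difference here is that our inner solutions need not be accurate in Euclidean norm. Their error may grow with $d$, and the large part of it is passed to the next level as mean-zero noise.

\section{Method}

In this section we define remote gradients and construct NRSG.

\textbf{Notation}. The objective $f:\R^d\to\R$ is convex with an $L$-Lipschitz gradient. It has a minimizer $x^*$, and $f^*=f(x^*)$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_M^2=v^\top Mv$. We write $C$ for absolute constants. The constants in $C_p$, $O_p$ and $\Theta_p$ depend only on $p$.

Given gradient estimates $g_t$ at the points $y_t$, the RSG update \cite{chen} is
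\begin{equation}\label{rsg}
m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad
y_{t+1}=y_t-\alpha\big((1-\mu)m_t+\mu g_t\big),
\end{equation}
where $\mu$ is the observation factor.

To describe observations at larger distances, we use the Moreau envelope
\[
f_s(z)=\min_x\Big\{f(x)+\frac{\|x-z\|^2}{2s}\Big\},\qquad f_0=f.
\]
It satisfies $\nabla f_s(z)=\nabla f(z-s\nabla f_s(z))$. Thus $\nabla f_s(z)$ is the gradient of $f$ at a point ahead of $z$, and we call it the \emph{remote gradient at distance $s$}.

We use the following standard facts \cite{bc}. The function $f_s$ is convex, its gradient is $L/(1+Ls)$-Lipschitz, and $(f_s)_\gamma=f_{s+\gamma}$. If $\bar z$ minimizes $\gamma f_s(x)+\frac12\|x-z\|^2$, then
\begin{equation}\label{prox}
\nabla f_{s+\gamma}(z)=\nabla f_s(\bar z)=\frac{z-\bar z}{\gamma},\qquad
f_{s+\gamma}(z)=f_s(\bar z)+\frac\gamma2\|\nabla f_s(\bar z)\|^2 .
\end{equation}

Choose ratios $q_0,\dots,q_{J-1}\ge100$, and set
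\[
\kappa_j=\prod_{i<j}q_i,\qquad h_j=\frac{\kappa_j-1}{L},\qquad \gamma_j=h_{j+1}-h_j,\qquad F_j=f_{h_j}.
\]
The function $\gamma_jF_j(x)+\frac12\|x-z\|^2$ is $1$-strongly convex with a $q_j$-Lipschitz gradient. By (\ref{prox}), minimizing it converts gradients of $F_j$ into a gradient of $F_{j+1}$. Level $j$ does so by RSG with
\begin{equation}\label{coef}
\theta_j=\frac1{2\sqrt{q_j}},\qquad
\alpha_j=\frac{\theta_j(1+2\theta_j)}2,\qquad
\beta_j=\frac{1-\theta_j}{1+\theta_j},\qquad
\mu_j=\frac{4\theta_j}{1+2\theta_j}.
\end{equation}

Algorithm 1 gives the method. Every call uses fresh randomness. NRSG stores $O(J)$ vectors and performs only vector additions and multiplications by predetermined scalars.

\begin{algorithm}[h]
\caption{NRSG Algorithm}
\textbf{Input}: start $z$, minibatch size $b$, ratios $q_j$, burn-in lengths $B_j$, averaging lengths $A_j$\\
\textbf{Output}: $P_0(P_1(\cdots P_{J-1}(z)\cdots))$\\[3pt]
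\textbf{Gradient estimators}: $G_0(y)$ is the mean of $b$ stochastic gradients at $y$, and $G_{j+1}(y)=(y-P_j(y))/\gamma_j$.\\[3pt]
\textbf{Procedure} $P_j(z)$:
\begin{algorithmic}[1]
\STATE Set $y_0=z$ and $m_{-1}=0$.
\FOR{$t=0$ to $B_j+A_j-2$}
\STATE $g_t=\gamma_jG_j(y_t)+y_t-z$.
\STATE Compute $m_t$ and $y_{t+1}$ by (\ref{rsg}) with the coefficients (\ref{coef}).
\ENDFOR
\STATE Return the mean of $y_{B_j},\dots,y_{B_j+A_j-1}$.
\end{algorithmic}
\end{algorithm}

\section{Hyper-parameter selection by nonlinear dynamic system analysis}

On a quadratic, noise can be measured along each eigenvector. For a general convex function, we measure how much it raises each envelope $f_s$. Fix $p\in[1/2,1]$ and $\rho>0$, and put
\[
\tau(s)=\rho L(1+Ls)^{p-1}.
\]
A square-integrable random vector $\zeta$ has \emph{size} $\ell$ if $\E\zeta=0$ and
\begin{equation}\label{size}
\E f_s(z+c\zeta)\le f_s(z)+\tfrac12c^2\,\ell\,\tau(s)
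\qquad\text{for all }s\ge0,\ z\in\R^d,\ c\in\R .
\end{equation}
Size is an upper bound, so $\ell$ may always be increased. We use two assumptions.

\medskip
\textbf{A1}: $f$ is convex, has a minimizer, and has an $L$-Lipschitz gradient.

\textbf{A2}: A stochastic gradient at $x$ equals $\nabla f(x)+\zeta$, where $\zeta$ has size $\|\nabla f(x)\|^2+\sigma^2$. Also, $\E\|\zeta\|^2\le C_0(1+\|x\|^2)$ for some finite $C_0$.
\medskip

The constant $C_0$ only ensures that all iterates are square-integrable, and it enters no bound. Section 4 verifies A2 for random directions and random coordinates. For random directions, $\rho$ is three times the effective rank $\sup_x\tr((\nabla^2f(x)/L)^p)$.

First, we describe what one level passes to the next. Write $W_j(y)=\|\nabla F_j(y)\|^2+\sigma^2$. We call $G_j$ a \emph{$(v,\delta)$-estimator} if, for every $y$,
\[
G_j(y)=\nabla F_j(y)+\zeta+\xi,\qquad
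\zeta\text{ has size }vW_j(y),\qquad \E\|\xi\|^2\le\delta W_j(y),
\]
where $\zeta$ and $\xi$ are measurable in $y$ and in the randomness of the call. The noise $\zeta$ may be very long, but it has mean zero. The remainder $\xi$ is short, but it may be biased and correlated with $\zeta$.

Next, we split one run of $P_j$ into two dynamic systems, by writing $y_t=\bar z+n_t+e_t$. The sequence $n_t$ is the response of RSG to the noise on the unit quadratic. It is an explicit linear filter, and it becomes the noise of the next level. The sequence $e_t$ follows RSG on the true subproblem, except that the gradient of $F_j$ is observed at a point shifted by $n_t$ and perturbed by the remainder. Although $e_t$ and $n_t$ are dependent, convexity bounds the effect of the shift by function values around the fixed point $\bar z$ (Lemma 2), where (\ref{size}) applies. This gives the following theorem.

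\medskip
\textbf{Theorem 1}. Assume A1 and A2. Let $G_j$ be a $(v,\delta)$-estimator, and suppose that a tolerance $\eta_j>0$ and the burn-in length satisfy
\begin{equation}\label{cond}
\delta+\rho\,q_j^6\kappa_j^p\,v\le\eta_j\le q_j^{-5},\qquad
B_j=\big\lceil8\sqrt{q_j}\,\ln(36q_j^4/\eta_j)\big\rceil .
\end{equation}
Then, for every integer $A_j\ge1$, $G_{j+1}$ is a $(v',\delta')$-estimator with
\begin{equation}\label{step}
v'=\Big(1+\frac3{q_j}\Big)\frac v{A_j},\qquad \delta'=29\eta_j .
\end{equation}
Moreover, for every $z$,
\begin{equation}\label{descent}
\E F_j(P_j(z))\le F_{j+1}(z)+\gamma_j\sigma^2/2 .
\end{equation}

Theorem 1 shows that speed and noise suppression are compatible. About $\sqrt{q_j}$ steps, up to a logarithm, multiply $1+Lh_j$ by $q_j$. At the same time, the noise size falls almost as much as it would if $A_j$ estimates were averaged at a fixed point. The remainder is controlled with an absolute factor, rather than a power of $q_j$.

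Finally, we select the hyper-parameters. Let $h>0$ be the target distance and $\kappa=1+Lh$. Assumptions A1 and A2 remain true when $L$ is increased, so we may enlarge $L$ until $\kappa$ reaches the constant required below. Both policies have $\prod_jq_j=\kappa$, so that $h_J=h$, and both take $B_j$ from (\ref{cond}).

\medskip
\textbf{Policy for $p=1/2$}. For $\kappa\ge e^{10}$, set
\[
J=\Big\lfloor\sqrt{\tfrac{\ln\kappa}{\ln\ln\kappa}}\Big\rfloor,\quad
q_j=q=\kappa^{1/J},\quad \eta_j=30^{j-J}q^{-5},\quad
A_j=\lceil2\sqrt q\rceil,\quad b=\lceil30^J\rho q^{11}\rceil .
\]

\textbf{Policy for $p>1/2$}. Let $a=(2p-1)/4$, $c=a/11$, $q_{\min}=3^{1/c}$ and $E_i=((1+c)^i-1)/c$. For $\kappa\ge q_{\min}$, let $J$ be the largest integer with $q_{\min}^{E_J}\le\kappa$, and let $q_*=\kappa^{1/E_J}$. Set
\[
q_j=q_*^{(1+c)^{J-1-j}},\qquad \eta_j=q_j^{-5},\qquad
A_j=\lfloor q_j^{1/2+a}\rfloor,\qquad
b=\Big\lceil\frac{4\rho\kappa^pq_*^{11}}{\prod_jA_j}\Big\rceil .
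\]
Here the ratios grow rapidly toward the inner levels. The losses of the individual levels then have a bounded product, and $J=O_p(\ln\ln\kappa)$.

\section{Convergence analysis}

We first state the general bound, and then apply it to function values and to partial derivatives. Define the overhead
\[
\Gamma_p(\kappa)=
\begin{cases}
C_p, & 1/2<p\le1,\\
\exp\big(C\sqrt{\ln\bar\kappa\,\ln\ln\bar\kappa}\big), & p=1/2,
\end{cases}
\qquad \bar\kappa=\max(\kappa,e^{10}).
\]
In particular, $\Gamma_{1/2}(\kappa)=\kappa^{o(1)}$.

\medskip
\textbf{Theorem 2}. Assume A1 and A2. Let $h>0$ and $\kappa=1+Lh$. With the policies of Section 3, NRSG uses at most $(1+\rho)\kappa^p\Gamma_p(\kappa)$ stochastic gradients, and its output $x$ satisfies
\begin{equation}\label{main}
\E f(x)\le f_h(z)+\frac{h\sigma^2}2\le f^*+\frac{\|z-x^*\|^2}{2h}+\frac{h\sigma^2}2 .
\end{equation}
For $p=1/2$, the gradients form at most $\sqrt\kappa\,\Gamma_{1/2}(\kappa)$ minibatches. Consequently, $\E f(x)-f^*\le\varepsilon$ is reached with the following numbers of stochastic gradients.

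(a) If $\|z-x^*\|\le R$, then $(1+\rho)(1+\sigma^2R^2/\varepsilon^2)\kappa^p\Gamma_p(\kappa)$ suffice, with $\kappa=1+LR^2/\varepsilon$.

(b) If $\sigma=0$, $f$ is $\lambda$-strongly convex, $f(z)-f^*\le\Delta$ and $\varepsilon<\Delta$, then $(1+\rho)\kappa^p\Gamma_p(\kappa)\lceil\log_2(\Delta/\varepsilon)\rceil$ suffice with restarts, where $\kappa=1+2L/\lambda$.
\medskip

For $\sigma=0$, inequality (\ref{main}) is the usual guarantee of one exact proximal step of length $h$. The dimension does not appear in its cost.

We now turn to function values. Let $\mathcal F_p(\Lambda,R)$ be the class of convex $C^2$ functions on $\R^d$ that have a minimizer within distance $R$ of the start and satisfy
\[
\tr\big(\nabla^2f(x)^p\big)\le\Lambda^p\qquad\text{for every }x.
\]
The stochastic gradient is $\ip{u}{\nabla f(x)}u$ with $u\sim N(0,I_d)$, or its forward-difference approximation.

\medskip
\textbf{Theorem 3}. Let $1/2\le p\le1$.

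(a) Let $0<\varepsilon\le\Lambda R^2$ and $K=\Lambda R^2/\varepsilon$. For every $d$ and every $f\in\mathcal F_p(\Lambda,R)$, NRSG reaches $\E f(x)-f^*\le\varepsilon$ with $O(K^p\,\Gamma_p(4K))$ directional derivatives. The same holds with exact function values, for a small enough difference radius that depends only on $d,p,\Lambda,R,\varepsilon$.

(b) Let $d\ge2T$. Consider any randomized algorithm that makes $T\ge1$ adaptive queries, each for a function value or a directional derivative. For some $f\in\mathcal F_p(\Lambda,R)$, its output satisfies
\[
\E f(x)-f^*\ge\tfrac14\,\Lambda R^2\,(2T)^{-1/p}.
\]

The two parts match up to a constant for $p>1/2$, and up to $T^{o(1)}$ for $p=1/2$. The number $K^p$ bounds how many Hessian eigenvalues can exceed $\varepsilon/R^2$ at one point. Hence, for $p>1/2$, the whole class is only a constant factor harder than an isotropic quadratic in that many variables. The algorithm does not know which directions are curved, and these directions may vary with $x$.

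When the Hessians have a common upper bound, A2 follows from a second-moment condition.

\medskip
\textbf{Theorem 4}. Let $1/2\le p\le1$, and let $f$ be $C^2$ with $0\prec\lambda I\preceq\nabla^2f\preceq M$. Put $L=\|M\|$ and $\kappa=1+2L/\lambda$. Suppose that the stochastic gradients are unbiased and that their noise satisfies $\E\|\zeta\|_{M^p}^2\le S\|\nabla f(x)\|^2$, with $S>0$. If $f(z)-f^*\le\Delta$ and $\varepsilon<\Delta$, then restarted NRSG reaches $\E f(x)-f^*\le\varepsilon$ with at most
\[
\frac{3(S+L^p)}{\lambda^p}\,\Gamma_p(\kappa)\,\Big\lceil\log_2\frac\Delta\varepsilon\Big\rceil
\]
stochastic gradients. In particular, sample one partial derivative with probabilities proportional to any numbers $w_i\ge(M^p)_{ii}$. Then the bound holds with $S=\sum_iw_i\ge L^p$.
\medskip

Take $p=1/2$. Since $(M^{1/2})_{ii}\le\sqrt{M_{ii}}$, the choice $w_i=\sqrt{M_{ii}}$ recovers the bound of \cite{aqry,nstich} up to $\kappa^{o(1)}$. The choice $w_i=(M^{1/2})_{ii}$ gives $\tr(M^{1/2})/\sqrt\lambda$. For example, let $M$ have constant diagonal and eigenvalues $i^{-2}$, and let $\lambda=d^{-2}/2$. The earlier bound is of order $d^{3/2}$ per halving, and the new one is $d^{1+o(1)}$.

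All proofs are in the supplementary materials below.

\section{Conclusions}

Nesting RSG makes spectrum-dependent acceleration valid on smooth convex functions, without a quadratic approximation. Under a pointwise bound on $\tr(\nabla^2f^p)$, NRSG attains the minimax rate for high-dimensional optimization from exact function values when $1/2<p\le1$, and the optimal exponent when $p=1/2$.

The method needs the scalar parameters in its assumptions, and its constants are too large for us to claim practical gains. We do not know whether the subpolynomial factor at $p=1/2$ is necessary. We have not determined the minimax rate for $p<1/2$, and we do not treat non-convex objectives.

\appendix
\section*{Supplementary materials}

\section{Lemmas}

Every iterate of NRSG is the start plus a fixed linear combination of finitely many earlier stochastic gradients. By A1, A2 and induction, all random vectors below are square-integrable.

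\medskip
\textbf{Lemma 1}. Let $(\mathcal H_t)$ be a filtration. Suppose that $\zeta_t$ is $\mathcal H_{t+1}$-measurable and, conditionally on $\mathcal H_t$, has size $\ell_t$. For deterministic $c_t$, a finite sum $\sum_tc_t\zeta_t$ has size $\sum_tc_t^2\,\E\ell_t$.

\emph{Proof}. The sum has mean zero. Let $Z_t=z+c\sum_{i<t}c_i\zeta_i$, which is $\mathcal H_t$-measurable. By (\ref{size}),
\[
\E[f_s(Z_{t+1})\mid\mathcal H_t]\le f_s(Z_t)+\tfrac12c^2c_t^2\ell_t\tau(s).
\]
Take expectations and sum over $t$. \done

\textbf{Lemma 2}. Let $\Phi$ be convex with a $q$-Lipschitz gradient, and let $\min\Phi=\Phi(0)=0$. For all vectors $e,n$ and all $c>0$,
\[
\|\nabla\Phi(e+n)-\nabla\Phi(e)\|^2\le\frac qc\Big(\Phi((c+1)n)+\Phi(-cn)+q\|e\|^2\Big).
\]

\emph{Proof}. For every $w$ we have $\Phi(w)\ge\|\nabla\Phi(w)\|^2/(2q)$. Hence $\ip{\nabla\Phi(w)}{e}-\Phi(w)\le q\|e\|^2/2$. Evaluate the tangent plane at $e+n$ at the point $(c+1)n$, and the tangent plane at $e$ at the point $-cn$. This gives
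\begin{align*}
c\ip{\nabla\Phi(e+n)}{n}&\le\Phi((c+1)n)+\ip{\nabla\Phi(e+n)}{e}-\Phi(e+n)\le\Phi((c+1)n)+q\|e\|^2/2,\\
-c\ip{\nabla\Phi(e)}{n}&\le\Phi(-cn)+\ip{\nabla\Phi(e)}{e}-\Phi(e)\le\Phi(-cn)+q\|e\|^2/2 .
\end{align*}
Add these inequalities and use cocoercivity:
$\|\nabla\Phi(e+n)-\nabla\Phi(e)\|^2\le q\ip{\nabla\Phi(e+n)-\nabla\Phi(e)}{n}$. \done

For the next two lemmas, fix $q\ge100$ and $\theta=1/(2\sqrt q)$. Define
\[
w_t=y_t-\tfrac{1-2\theta}2m_{t-1},\qquad x_t=y_t+\theta\tfrac{1-2\theta}2m_{t-1}.
\]
By (\ref{coef}), $\alpha\mu=2\theta^2$, $\alpha(1-\mu)=\theta(1-2\theta)/2$ and $(1+\theta)m_t=(1-\theta)m_{t-1}+2\theta g_t$. Therefore (\ref{rsg}) becomes
\begin{equation}\label{three}
y_t=\frac{x_t+\theta w_t}{1+\theta},\qquad
x_{t+1}=y_t-2\theta^2g_t,\qquad
w_{t+1}=(1-\theta)w_t+\theta y_t-\theta g_t,
\end{equation}
with $x_0=w_0=y_0$. The following is the standard potential argument \cite{nesterov}, with an error term.

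\medskip
\textbf{Lemma 3}. Let $\phi$ be $1$-strongly convex with a $q$-Lipschitz gradient, and let $\min\phi=\phi(0)=0$. For any $x_0,w_0$ and any sequence $g_t$ in (\ref{three}), the potential $V_t=\phi(x_t)+\frac12\|w_t\|^2$ satisfies
\[
\|y_t\|^2\le2V_t,\qquad
V_{t+1}\le\Big(1-\frac\theta2\Big)V_t+\frac{3\theta}2\|g_t-\nabla\phi(y_t)\|^2 .
\]
If $g_t=\nabla\phi(y_t)$, then $V_{t+1}\le(1-\theta)V_t$.

\emph{Proof}. Drop the index $t$. Put $\tilde w=(1-\theta)w+\theta y$ and $\chi=g-\nabla\phi(y)$. We have $\|x\|^2+\|w\|^2\le2V$. Both $y$ and $\tilde w$ are convex combinations of $x$ and $w$, so their squared norms are at most $2V$. Convexity of the squared norm and smoothness of $\phi$ give
\begin{align*}
\tfrac12\|w_{t+1}\|^2&\le\tfrac{1-\theta}2\|w\|^2+\tfrac\theta2\|y\|^2-\theta\ip{g}{\tilde w}+\tfrac{\theta^2}2\|g\|^2,\\
\phi(x_{t+1})&\le\phi(y)-2\theta^2\ip{\nabla\phi(y)}{g}+\tfrac{\theta^2}2\|g\|^2,
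\end{align*}
where we used $4q\theta^2=1$. Since $\theta\tilde w=(1-\theta)(y-x)+\theta y$, convexity and strong convexity give
\[
-\theta\ip{\nabla\phi(y)}{\tilde w}\le(1-\theta)\phi(x)-\phi(y)-\tfrac\theta2\|y\|^2 .
\]
Add the three inequalities and use $\|g\|^2-2\ip{\nabla\phi(y)}{g}\le\|\chi\|^2$. We obtain
\[
V_{t+1}\le(1-\theta)V-\theta\ip{\chi}{\tilde w}+\theta^2\|\chi\|^2 .
\]
Finally, $-\ip{\chi}{\tilde w}\le\|\chi\|^2+\|\tilde w\|^2/4\le\|\chi\|^2+V/2$, and $\theta\le1/2$. \done

\textbf{Lemma 4}. Run (\ref{three}) from $x_0=w_0=0$ with $g_t=y_t-\iota_t$, for arbitrary inputs $\iota_t$. Then $y_t=\sum_{i=1}^tk_i\iota_{t-i}$ for deterministic scalars $k_i$. With $r=1-\theta/4$, they satisfy
\[
k_i\ge0,\qquad \sum_ik_i\le1,\qquad \sum_ik_ir^{-i}\le6 .
\]

\emph{Proof}. The recursion reads $x_{t+1}=(1-2\theta^2)y_t+2\theta^2\iota_t$ and $w_{t+1}=(1-\theta)w_t+\theta\iota_t$. It only forms convex combinations, which proves the first two claims.

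After a unit scalar impulse the state is $(2\theta^2,\theta)$. Its potential for $\phi(x)=x^2/2$ is at most $\theta^2$. By Lemma 3, $k_i^2\le2\theta^2(1-\theta)^{i-1}$, so $k_i\le\sqrt2\,\theta(1-\theta/2)^{i-1}$. Hence
$\sum_ik_ir^{-i}\le\sqrt2\,\theta/(r-1+\theta/2)=4\sqrt2<6$. \done

\section{Proof of Theorem 1}

Drop the level index from $q,\theta,\gamma,\eta,A,B$, and write $F=F_j$. Fix $z$, and let $\bar z$ minimize $\gamma F(x)+\frac12\|x-z\|^2$. Put
\[
G=\nabla F_{j+1}(z),\qquad \omega=\gamma^2W_{j+1}(z),\qquad
\Phi(e)=\gamma\big(F(\bar z+e)-F(\bar z)-\ip Ge\big).
\]
By (\ref{prox}), $z-\bar z=\gamma G$ and $\min\Phi=\Phi(0)=0$. The gradient of $\Phi$ is $(q-1)$-Lipschitz. So Lemma 2 applies to $\Phi$, and Lemma 3 applies to $\phi=\Phi+\frac12\|\cdot\|^2$.

Let $D=\rho q\kappa_j^p$. Then $\gamma\tau(h_j)\le D$, and (\ref{cond}) reads $\delta+q^5Dv\le\eta\le q^{-5}$. Since $\bar z$ is deterministic, (\ref{size}) gives
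\begin{equation}\label{phi}
\E\Phi(cn)\le\tfrac12c^2D\ell\qquad\text{whenever $n$ has size $\ell$.}
\end{equation}

\emph{Step 1: the two systems}. Write $G_j(y_t)=\nabla F(y_t)+\zeta_t+\xi_t$. Conditionally on the past, $\zeta_t$ has size $vW_j(y_t)$, and the second moment of $\xi_t$ is at most $\delta W_j(y_t)$. Define
\[
n_t=-\gamma\sum_{i=1}^tk_i\zeta_{t-i},\qquad e_t=y_t-\bar z-n_t,\qquad
\psi_t=\nabla\Phi(e_t+n_t)-\nabla\Phi(e_t).
\]
The vector $g_t$ in Algorithm 1 splits as
\[
g_t=(n_t+\gamma\zeta_t)+\big(\nabla\phi(e_t)+\psi_t+\gamma\xi_t\big).
\]
By Lemma 4, $n_t$ is the $y$-sequence of (\ref{three}) started at zero and driven by the first bracket. The recursion is linear and invariant under translations. Therefore $e_t$ is the $y$-sequence started at $x_0=w_0=\gamma G$ and driven by the second bracket.

Let $V_t$ be the potential of this second run, and put
\[
u_t=\E V_t,\qquad \omega_t=\gamma^2\,\E W_j(y_t).
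\]
Then $u_0\le q\omega$ and $\E\|e_t\|^2\le2u_t$.

\emph{Step 2: three inequalities}. Lemma 3 gives
\begin{equation}\label{i1}
u_{t+1}\le(1-\theta/2)u_t+3\theta\big(\E\|\psi_t\|^2+\delta\omega_t\big).
\end{equation}
By Lemma 1 and $k_i^2\le k_i$, the vector $n_t$ has size $v\sum_{i=1}^tk_i\omega_{t-i}$. Apply Lemma 2 pathwise with $c=96q^2$. Then use (\ref{phi}) and $(c+1)^2+c^2\le4c^2$ to get
\begin{equation}\label{i2}
\E\|\psi_t\|^2\le\frac{u_t}{48}+192q^3Dv\sum_{i=1}^tk_i\omega_{t-i}.
\end{equation}
Finally, $\gamma\nabla F(y_t)=\gamma G+\nabla\Phi(e_t)+\psi_t$ and $\|\nabla\Phi(e_t)\|\le q\|e_t\|$. Young's inequality yields
\begin{equation}\label{i3}
\omega_t\le(1+1/q)\omega+(1+q)\big(4q^2u_t+2\E\|\psi_t\|^2\big).
\end{equation}

\emph{Step 3: induction}. With $r=1-\theta/4$, we claim that for all $t$,
\begin{equation}\label{claim}
u_t\le(14\eta+qr^t)\omega,\qquad
\omega_t\le\Omega_t:=(1+2/q+6q^4r^t)\omega .
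\end{equation}
The first bound holds at $t=0$. Assume the first bound at time $t$ and the second at all earlier times. By Lemma 4,
\begin{equation}\label{conv}
\sum_{i=1}^tk_i\omega_{t-i}\le(1+2/q+36q^4r^t)\omega\le6\Omega_t .
\end{equation}
Since $6\cdot192\le q^2$, inequality (\ref{i2}) gives
\begin{equation}\label{i4}
\E\|\psi_t\|^2\le u_t/48+q^5Dv\,\Omega_t .
\end{equation}
Substitute this into (\ref{i3}), and use $q^5Dv\le\eta\le q^{-5}$ and $q\ge100$:
\begin{align*}
\omega_t&\le(1+1/q)\omega+5q^3u_t+3q\eta\,\Omega_t\\
&\le\big(1+1/q+70q^3\eta+6q\eta\big)\omega+\big(5q^4+18q^5\eta\big)r^t\omega\ \le\ \Omega_t .
\end{align*}
Now (\ref{i1}) and (\ref{i4}) give
\begin{align*}
u_{t+1}&\le\big(1-\tfrac{7\theta}{16}\big)u_t+3\theta\eta\,\Omega_t\\
&\le\Big(14\big(1-\tfrac{7\theta}{16}\big)+6\theta\Big)\eta\omega
+\big(1-\tfrac{7\theta}{16}+18\theta\eta q^3\big)qr^t\omega\\
&\le(14\eta+qr^{t+1})\omega,
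\end{align*}
because $14\cdot7/16>6$ and $18\eta q^3\le3/16$. This proves (\ref{claim}), and with it (\ref{conv}).

\emph{Step 4: the new estimator}. The choice of $B$ ensures $36q^4r^B\le\eta$. Let $\bar n$ and $\bar e$ be the means of $n_t$ and $e_t$ over $B\le t<B+A$. Then
\[
P_j(z)=\bar z+\bar n+\bar e,\qquad G_{j+1}(z)=G-\bar n/\gamma-\bar e/\gamma .
\]
By (\ref{claim}) and convexity of the squared norm,
\[
\E\|\bar e\|^2\le2(14\eta+qr^B)\omega\le29\eta\omega .
\]
Set $k_i=0$ for $i\le0$. We have $\bar n=-\gamma\sum_lc_l\zeta_l$ with $c_l=A^{-1}\sum_{t=B}^{B+A-1}k_{t-l}\in[0,1/A]$. By Lemma 1 and (\ref{conv}), $\bar n$ has size
\[
v\sum_lc_l^2\omega_l\le\frac v{A^2}\sum_{t=B}^{B+A-1}\sum_{i=1}^tk_i\omega_{t-i}
\le\frac vA\Big(1+\frac2q+\eta\Big)\omega\le v'\omega .
\]
Taking $-\bar n/\gamma$ as the noise and $-\bar e/\gamma$ as the remainder proves (\ref{step}).

\emph{Step 5: descent}. Convexity gives
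$\Phi(\bar e+\bar n)\le\frac12\Phi(2\bar e)+\frac12\Phi(2\bar n)\le q\|\bar e\|^2+\frac12\Phi(2\bar n)$.
Using $\E\bar n=0$, inequality (\ref{phi}), $\gamma\|G\|\le\sqrt\omega$ and $Dv'\le2\eta$, we obtain
\begin{align*}
\gamma\big(\E F(P_j(z))-F(\bar z)\big)&=\gamma\ip{G}{\E\bar e}+\E\Phi(\bar e+\bar n)\\
&\le\big(\sqrt{29\eta}+29q\eta+2\eta\big)\omega\le\omega/2 .
\end{align*}
Thus $\E F(P_j(z))\le F(\bar z)+\gamma\|G\|^2/2+\gamma\sigma^2/2$. By (\ref{prox}), this is (\ref{descent}). \done

\section{Proof of Theorem 2}

By Lemma 1, $G_0$ is a $(v_0,\delta_0)$-estimator with $v_0=1/b$ and $\delta_0=0$. Define $v_j$ and $\delta_j$ recursively by (\ref{step}). We check (\ref{cond}) at every level below. Given this, applying (\ref{descent}) conditionally to each call in $P_0(\cdots P_{J-1}(z))$ yields
\[
\E f(x)\le F_J(z)+\frac{\sigma^2}2\sum_j\gamma_j=f_h(z)+\frac{h\sigma^2}2 .
\]
This proves (\ref{main}). A call to $P_j$ uses at most $\prod_{i\le j}(A_i+B_i)$ minibatches, so the whole method uses at most $2\prod_{j<J}(A_j+B_j)$. Enlarging a small $\kappa$ to the threshold of a policy only changes $C$ or $C_p$.

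\medskip
\emph{The case $p=1/2$}. Put $X=\sqrt{\ln\kappa\,\ln\ln\kappa}$. Then $X\le\ln q\le2X$, and $\kappa\ge e^{10}$ gives $q\ge100$. The choice of $A_j$ gives $v_j\le q^{-j/2}/b$. Hence
\[
\rho q^6\kappa_j^{1/2}v_j\le\rho q^6/b\le\eta_0 .
\]
So (\ref{cond}) holds at $j=0$. It holds at $j\ge1$ because $29\eta_{j-1}+\eta_0\le\eta_j\le q^{-5}$.

We have $A_j+B_j\le C\sqrt q\ln\kappa$ and $J\ln\ln\kappa\le X$. The number of minibatches is therefore at most $2\sqrt\kappa\,(C\ln\kappa)^J=\sqrt\kappa\,e^{O(X)}$. Each contains $b\le(1+\rho)30^Jq^{11}=(1+\rho)e^{O(X)}$ gradients.

\medskip
\emph{The case $p>1/2$}. Since $E_{J+1}=1+(1+c)E_J\le3E_J$, we have $100\le q_{\min}\le q_*\le q_{\min}^3$. Also $q_j=q_{j+1}^{1+c}\ge3q_{j+1}$, which implies $\prod_j(1+3/q_j)\le2$.

Let $R_j=\kappa/\kappa_j=\prod_{i\ge j}q_i=q_*^{E_{J-j}}$. The identity $1+cE_{J-j}=(1+c)^{J-j}$ gives $q_j\le q_*R_j^c$, and hence
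\[
q_j^{11}\le q_*^{11}R_j^a .
\]
Put $N=b\prod_jA_j$. The choice of $b$ gives
\[
4\rho\kappa^pq_*^{11}\le N\le4\rho\kappa^pq_*^{11}+\kappa^p,\qquad
v_j\le\frac2N\prod_{i\ge j}A_i\le\frac{2R_j^{1/2+a}}N .
\]
Since $p=1/2+2a$, it follows that
\[
\rho q_j^6\kappa_j^pv_j\le\frac{2\rho\kappa^pq_j^6R_j^{-a}}N\le\frac{q_j^{-5}}2=\frac{\eta_j}2 .
\]
For $j\ge1$ we also have $\delta_j=29\eta_{j-1}\le29\cdot3^{-5}\eta_j\le\eta_j/2$. This verifies (\ref{cond}).

The number of stochastic gradients is at most $2N\prod_j(1+B_j/A_j)$. Here $B_j/A_j\le Cq_j^{-a}\ln q_j\le C_pq_j^{-a/2}$. Because $q_j\ge3^{J-1-j}$, the sum of these ratios is bounded in terms of $p$ alone. The total is therefore at most $C_p(1+\rho)\kappa^p$.

\medskip
\emph{Consequences}. For (a), put $Q=1+\sigma^2R^2/\varepsilon^2$. Assumption A2 also holds with $(\rho,\sigma^2)$ replaced by $(Q\rho,\sigma^2/Q)$. With these parameters and $h=R^2/\varepsilon$, both error terms in (\ref{main}) are at most $\varepsilon/2$.

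For (b), take $h=2/\lambda$. Strong convexity and (\ref{main}) give
$\E f(x)-f^*\le\lambda\|z-x^*\|^2/4\le(f(z)-f^*)/2$.
Run the method $\lceil\log_2(\Delta/\varepsilon)\rceil$ times, each time from the previous output. \done

\section{Proofs of Theorems 3 and 4}

Let $f$ be $C^2$. The proximal map is the inverse of the $C^1$ map $I+s\nabla f$, whose derivative is invertible. Hence $f_s$ is $C^2$, and
\begin{equation}\label{hess}
\nabla^2f_s(z)=H(I+sH)^{-1},
\end{equation}
where $H$ is the Hessian of $f$ at the proximal point of $z$. For $0\le t\le L$, the number $t/(1+st)$ is at most $t$ and at most $L/(1+sL)$. Therefore
\begin{equation}\label{interp}
\frac t{1+st}\le t^pL^{1-p}(1+Ls)^{p-1}.
\end{equation}

\textbf{Proof of Theorem 3(a)}. Assumption A1 holds with $L=\Lambda$. By (\ref{hess}) and (\ref{interp}), at every point
\[
\|\nabla^2f_s\|\le\tr\nabla^2f_s\le\tau_0:=\Lambda(1+\Lambda s)^{p-1}.
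\]
Write $\nabla f(x)=g\,e$, where $g\ge0$ and $e$ is a unit vector. Decompose $u=u_1e+u_\perp$ into independent Gaussian parts. The noise is
\[
\zeta=g(u_1^2-1)e+gu_1u_\perp,
\]
and it has mean zero.

Let $\Pi$ be the projection onto $e^\perp$. Gaussian integration by parts gives, for every $y$ and $t>0$,
\[
\frac{d}{dt}\E f_s(y+\sqrt t\,u_\perp)=\frac12\E\tr\big(\Pi\,\nabla^2f_s(y+\sqrt t\,u_\perp)\big)\le\frac{\tau_0}2 .
\]
Apply this conditionally on $u_1$. Then apply Taylor's inequality along $e$, using $\E(u_1^2-1)=0$ and $\E(u_1^2-1)^2=2$. The result is
\[
\E f_s(z+c\zeta)\le\E f_s\big(z+cg(u_1^2-1)e\big)+\tfrac12c^2g^2\tau_0\le f_s(z)+\tfrac32c^2g^2\tau_0 .
\]
Also $\E\|\zeta\|^2=(d+1)g^2$. So A2 holds with $\rho=3$ and $\sigma=0$. Theorem 2(a) with accuracy $\varepsilon/3$ has $\kappa=1+3K\le4K$, and proves the claim for directional derivatives.

For function values, replace $\ip{u}{\nabla f(x)}$ by $(f(x+\nu u)-f(x))/\nu$. At a fixed point, this changes the stochastic gradient by at most $\nu L\|u\|^3/2$. The exact stochastic gradient is $L\|u\|^2$-Lipschitz in $x$.

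Run both versions with the same directions, and call their outputs $x$ and $x^\nu$. All query points and outputs are $z$ plus fixed linear combinations of earlier stochastic gradients. By induction over the queries, $\|x^\nu-x\|\le\nu Y$, where $Y$ is a polynomial in the norms of the directions. Its coefficients depend only on $L$ and the hyper-parameters. Smoothness gives
\[
f(x^\nu)-f^*\le2(f(x)-f^*)+L\|x^\nu-x\|^2 .
\]
It remains to choose $\nu$ with $L\nu^2\E Y^2\le\varepsilon/3$. \done

\textbf{Proof of Theorem 3(b)}. This is a standard dimension count. Take the start to be $0$, let $k=2T$, and let $\Pi$ project onto the first $k$ coordinates. Draw $x^*$ uniformly from the sphere of radius $R$ in that subspace, and put
\[
f(x)=\tfrac12\Lambda k^{-1/p}\|\Pi x-x^*\|^2 .
\]
Then $f\in\mathcal F_p(\Lambda,R)$.

Fix the internal randomness of the algorithm. Since $\|x^*\|=R$ is known, each answer is determined by one linear measurement of $x^*$. Giving the algorithm extra information if necessary, we may assume that the measurement vectors are orthonormal and lie in the subspace.

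Let $r_t$ be the norm of the component of $x^*$ orthogonal to the first $t$ measurement vectors. By rotation invariance and induction, this component is conditionally uniform on the sphere of radius $r_t$ in the remaining $k-t$ dimensions, given the first $t$ answers. Thus
\[
\E r_{t+1}^2=\Big(1-\frac1{k-t}\Big)\E r_t^2,\qquad\text{so}\qquad \E r_T^2=\frac{k-T}kR^2=\frac{R^2}2 .
\]
The unmeasured component has conditional mean zero, so any output satisfies $\E\|\Pi x-x^*\|^2\ge R^2/2$. After averaging over the internal randomness, some fixed $x^*$ gives the stated bound. \done

\textbf{Proof of Theorem 4}. The map $H\mapsto H(I+sH)^{-1}$ is monotone in the positive semidefinite order. By (\ref{hess}) and (\ref{interp}),
\[
\nabla^2f_s\preceq M(I+sM)^{-1}\preceq L^{1-p}(1+Ls)^{p-1}M^p .
\]
Taylor's inequality and $\E\zeta=0$ now give (\ref{size}) with $\ell=\|\nabla f(x)\|^2$ and $\rho=S/L^p$. The moment bound in A2 follows from $M^p\succeq\lambda^pI$. Apply Theorem 2(b), and use $\kappa\le3L/\lambda$.

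For coordinates, let $S=\sum_iw_i$. Draw $i$ with probability $w_i/S$, and return $(S/w_i)\,\partial_if(x)$ times the $i$-th basis vector. This estimator is unbiased, and
\[
\E\|\zeta\|_{M^p}^2\le\sum_i\frac S{w_i}(M^p)_{ii}\,(\partial_if(x))^2\le S\|\nabla f(x)\|^2 .
\]
Finally, $S\ge\tr(M^p)\ge L^p$. \done

\end{document}
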